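# Worst-case contagion for self-exciting processes with threshold resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the long-run attack rate can be when a mean-reverting, self-exciting intensity is reset on reaching a threshold $A$. If the jumps may depend on the number of attacks since the last reset, the supremum over models with finite mean reset time is $A-(C+o(1))A^{2/3}$, where $C>0$ is characterised by a Brownian boundary problem. If the jumps are identically distributed, the rate obeys an explicit bound with slope less than one, for every jump law. Among such laws with jumps of size $o(A)$, we find the exact asymptotic worst case. For a fixed law with finite variance, the rate grows linearly in $A$ only at criticality, while every supercritical law gives a rate asymptotic to $A/\log A$.

## 1. Introduction

Cyber attacks arrive in clusters. Contagion has been observed in threats to internet services [1] and in records of data breaches [2], and self-exciting point processes in the tradition of Hawkes [7] are a common way to describe it. A firm must, however, choose its defences without knowing how strongly one attack will provoke the next. That strength may even be chosen by an opponent who knows the defences.

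Callegaro, Çetin and D'Auria [4] model the defence as an intervention threshold $A$. The attack intensity reverts at speed $\alpha$ to a level $\beta$, jumps at each attack, and is reset when it reaches $A$. The jumps may depend on the number of attacks since the last reset, which takes the model beyond the Hawkes class. The firm's average loss is proportional to the long-run attack rate $m$, and in [4] the threshold is optimised for a known jump law.

We ask what a threshold guarantees when the jumps are unknown: *which contagion is the most costly, and how large can $m$ be?* Clearly $m<A$. Stronger contagion need not bring $m$ closer to $A$, because it also brings the next intervention forward. All our results assume $\alpha>0$.

Section 3 treats the Hawkes case, in which the jumps are identically distributed. For a fixed law with finite variance, Theorem 3.1 shows that, as $A\to\infty$, the rate is bounded below criticality, linear at criticality, and asymptotic to $A/\log A$ above it. Theorem 3.2 gives the guarantee
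$$m\le\beta+\frac{2\beta}{\alpha+2\beta}(A-\beta)$$
for every threshold and every jump law, with no moment or stability assumption. Theorem 3.3 identifies the asymptotic worst case among laws whose jumps are $o(A)$. The jumps are then constant, and are slightly supercritical, critical or slightly subcritical according as $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$. Without the restriction on jump size, we determine the worst asymptotic slope only within a factor of two.

Section 4 shows that dependence on the attack count destroys this guarantee. Over all models with finite mean reset time, Theorem 4.1 gives
$$\sup m=A-(\gamma_*+o(1))(\alpha^2w)^{1/3}A^{2/3}.$$
Here $w$ is the mean wait for the first attack after a reset. The universal constant $\gamma_*\in(0.79,1.89)$ is the value of a variational problem for Brownian motion, which we do not solve in closed form. The supremum is approached by jump schedules fixed in advance, so the opponent never needs to observe the intensity.

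Several lines of earlier work bear on these results. Emptying a system at a threshold is the subject of stochastic clearing theory; see Whitt [11]. In physics, threshold resetting is studied by De Bruyne, Randon-Furling and Redner [5] and by Biswas, Majumdar and Pal [3]. The trade-off between running near a threshold and paying for crossing it appears in [5] for a diffusing particle. Wang and Pang [10] optimise the clearing times of a Hawkes process with a given kernel. The scaling in Theorem 3.3 is the one under which Jaisson and Rosenbaum [8] obtain a square-root diffusion from nearly unstable Hawkes processes.

The closest work is [4], which gives recursions for the stationary law and, for $\alpha>0$, evaluates $m$ in closed form for critical exponential jumps. To our knowledge, maximisation over the contagion mechanism has not been considered there or elsewhere.

Section 2 sets up the model, and Sections 3 and 4 contain the results just described. Section 5 applies them to the choice of a threshold. The longer proofs are collected in Appendix A.

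## 2. Self-exciting intensity with resetting: the long-run attack rate

Fix $\alpha,\beta>0$ and $\lambda^o\in(0,\beta]$, and let $A>\beta$. A *model* is a sequence $(\xi_n)_{n\ge1}$ of independent, strictly positive random variables. In [4], $\xi_n=\ell(n,Z_n)$, where the $Z_n$ are i.i.d. damages with mean $\mu_Z>0$. Until the first reset, the attack count $N$ and its intensity $\Lambda$ satisfy
$$d\Lambda_t=\alpha(\beta-\Lambda_t)\,dt+\xi_{N_t}\,dN_t,\qquad N_0=0,\quad\Lambda_0=\lambda^o.\tag{2.1}$$
We construct the attack times $0=t_0<t_1<\cdots$ from i.i.d. standard exponential variables $e_n$, independent of the jumps, by
$$\int_{t_{n-1}}^{t_n}\Lambda_t\,dt=e_n.\tag{2.2}$$
Note that $\Lambda\ge\lambda^o$. The mean $w:=\mathbb E t_1$ depends only on $\alpha,\beta,\lambda^o$, and equals $1/\beta$ if $\lambda^o=\beta$.

At $T:=\inf\{t:\Lambda_t\ge A\}$ the system restarts from $(0,\lambda^o)$, independently of its past. Throughout, $N_T$ and $\Lambda_T\ge A$ denote the values before this reset is applied. When $\mathbb ET<\infty$, the *long-run attack rate* is
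$$m:=\frac{\mathbb EN_T}{\mathbb ET}=\frac1{\mathbb ET}\,\mathbb E\int_0^T\Lambda_t\,dt.$$
By the renewal–reward theorem, the long-run loss per unit time is $\mu_Zm$; compare [4, Corollary 2.1].

### 2.1. Motivating example

Two computations in [4] suggest our question. Suppose for a moment that $\alpha=0$ and that every jump equals $x$. With $n=\lceil(A-\lambda^o)/x\rceil$, the formula in [4, Section 2.1] gives
$$m=\frac{n}{\sum_{k<n}(\lambda^o+kx)^{-1}}\sim\frac A{\log A}.$$
If instead $\alpha>0$, $\lambda^o=\beta$ and the jumps are exponential with mean $\alpha$, then [4, Section 5] gives
$$m=\frac{\beta(A^2+2\alpha A+2\alpha^2-\beta^2)}{2(\alpha+\beta)(A+\alpha-\beta)}\sim\frac{\beta}{2(\alpha+\beta)}A.$$
For large $A$, the system with mean reversion suffers more attacks. Its intensity can linger at a high level without provoking an intervention.

### 2.2. The generator in the Hawkes case

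A *Hawkes model* is one in which the $\xi_n$ are copies of a single variable $\xi$. Put $\mu=\mathbb E\xi$. The model is subcritical, critical or supercritical according as $\mu<\alpha$, $\mu=\alpha$ or $\mu>\alpha$.

Every Hawkes model has $\mathbb ET<\infty$. Indeed, choose $\varepsilon>0$ with $\mathbb P(\xi>\varepsilon)>0$ and an integer $k\ge Ae^\alpha/\varepsilon$. From any state, $k$ jumps larger than $\varepsilon$ within one unit of time force a reset, and this has probability bounded below.

Define
$$Rf(\lambda)=\alpha(\beta-\lambda)f'(\lambda)+\lambda\,\mathbb E[f(\lambda+\xi)-f(\lambda)].$$
If $f$ is Lipschitz on $[\lambda^o,A)$ and $\mathbb E|f(\lambda+\xi)|$ is bounded there, compensation of the jumps gives Dynkin's formula
$$\mathbb Ef(\Lambda_T)-f(\lambda^o)=\mathbb E\int_0^TRf(\Lambda_t)\,dt.\tag{2.3}$$
An almost everywhere derivative suffices, because the flow has nonzero speed except at $\beta$, where the drift term vanishes.

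**Proposition 2.1.** *In a Hawkes model with $\mu<\infty$,*
$$\mathbb E\Lambda_T-\lambda^o=\big(\alpha\beta+(\mu-\alpha)m\big)\,\mathbb ET.\tag{2.4}$$
*For $\mu\neq\alpha$, put $d=\alpha\beta/|\mu-\alpha|$. Then*
$$m\le d\quad\text{if }\mu<\alpha,\qquad m\le\frac{\mathbb E\Lambda_T}{\log\frac{A+d}{\lambda^o+d}}\quad\text{if }\mu>\alpha.\tag{2.5}$$

*Proof.* Taking $f(\lambda)=\lambda$ gives (2.4) and the first bound. If $\mu>\alpha$, concavity shows that $f(\lambda)=\log(\lambda+d)$ satisfies $Rf\le\mu-\alpha$. Hence $(\mu-\alpha)\mathbb ET\ge\log\frac{A+d}{\lambda^o+d}$, and (2.4) gives the second bound. ∎

## 3. The attack rate under Hawkes contagion

We first keep the jump law fixed and let the threshold grow.

**Theorem 3.1.** *Fix a Hawkes model with $\mu_2:=\mathbb E\xi^2<\infty$. As $A\to\infty$,*
$$m\sim\begin{cases}\alpha\beta/(\alpha-\mu),&\mu<\alpha,\\ \alpha\beta A/(2\alpha\beta+\mu_2),&\mu=\alpha,\\ A/\log A,&\mu>\alpha.\end{cases}$$

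*Proof.* Write $\bar N=\mathbb EN_T$ and $\Theta=\Lambda_T-A$. Wald's identity gives $\bar N\ge(A-\beta)/\mu\to\infty$. Since $\Theta\le\xi_{N_T}$, it also gives $\mathbb E\Theta^j\le u^j+\bar N\,\mathbb E[\xi^j;\xi>u]$ for every $u>0$. Thus
$$\mathbb E\Theta^j=o(\bar N),\qquad j=1,2.\tag{3.1}$$
For $f(\lambda)=\lambda^2$ we have
$$Rf(\lambda)=(2\alpha\beta+\mu_2)\lambda+2(\mu-\alpha)\lambda^2.\tag{3.2}$$

If $\mu<\alpha$, then (3.2) is bounded above. Since $\mathbb ET\ge w$, we get $A\,\mathbb E\Lambda_T\le\mathbb E\Lambda_T^2=O(\mathbb ET)$. Dividing (2.4) by $\mathbb ET$ proves the claim.

If $\mu=\alpha$, then $(2\alpha\beta+\mu_2)\bar N=\mathbb E(A+\Theta)^2-(\lambda^o)^2$. By (3.1), $(2\alpha\beta+\mu_2)\bar N\sim A^2$ and $\mathbb E\Theta^2=o(A^2)$. Now (2.4) gives $\alpha\beta\,\mathbb ET\sim A$, as required.

If $\mu>\alpha$, then (2.4) and (3.1) give $\bar N=O(A)$ and $\mathbb E\Lambda_T\sim A$. The function $R\log$ is at least $-\alpha$ and tends to $\mu-\alpha$ at infinity. Choose $\theta>0$ with $\mathbb E[1-e^{-\theta\xi}]\ge\alpha\theta$, so that $R(-e^{-\theta\lambda})\ge\alpha\beta\theta e^{-\theta\lambda}$. For each $\varepsilon>0$ there is therefore a constant $C$, independent of $A$, such that
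$$R(\log\lambda-Ce^{-\theta\lambda})\ge\mu-\alpha-\varepsilon\qquad\text{for all }\lambda>0.$$
By (2.3) and Jensen's inequality, $(\mu-\alpha-\varepsilon)\mathbb ET\le\log A+O(1)$. Together with the lower bound in the proof of Proposition 2.1, this gives $(\mu-\alpha)\mathbb ET\sim\log A$. Finally, (2.4) gives $(\mu-\alpha)\bar N\sim A$. ∎

We now allow the law to depend on $A$. Set
$$\delta:=2\beta/\alpha.$$

**Theorem 3.2.** *For every $A>\beta$ and every Hawkes model, including those with $\mu=\infty$,*
$$m\le\beta+\frac{\delta}{1+\delta}(A-\beta).$$

*Proof.* See Appendix A.1. ∎

To describe the worst law, define for $b\in\mathbb R$
$$\kappa(b):=\frac{\int_0^1\!\int_0^1yz^{\delta}e^{by(1-z)}\,dz\,dy}{\int_0^1\!\int_0^1z^{\delta-1}e^{by(1-z)}\,dz\,dy}.\tag{3.3}$$

**Theorem 3.3.** *Let $\bar x(A)=o(A)$ satisfy $\liminf_{A\to\infty}\bar x(A)>\alpha$. Let $M_H(A)$ be the supremum of $m$ over Hawkes models with $\xi\le\bar x(A)$ almost surely.*

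1. *The function $\kappa$ has a unique maximiser $b_*$, which has the sign of $\beta-\alpha$. If $\beta=\alpha$, then $b_*=0$ and $\kappa(b_*)=1/3$.*
2. *As $A\to\infty$, $M_H(A)\sim\kappa_*A$, where $\kappa_*:=\kappa(b_*)$. The constant jumps $\xi=\alpha-\alpha^2b_*/(2A)$ attain this asymptotically.*

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** Since $\kappa(0)=\delta/(2+2\delta)$, the slope in Theorem 3.2 is always within a factor of two of the best possible. It is sharp as $\delta\to0$. Indeed, (3.3) gives $\kappa(-n)/\delta\to(1-e^{-n})^{-1}-n^{-1}$ for each $n>0$, and this limit tends to $1$ as $n\to\infty$. Hence $\kappa_*\sim\delta$, and the number $2$ in the definition of $\delta$ cannot be lowered in Theorem 3.2. We do not know whether Theorem 3.3(2) holds with no bound on the jumps.

## 4. The worst case for count-dependent jumps

Let $M(A)$ be the supremum of $m$ over all models with $\mathbb ET<\infty$.

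A heuristic indicates what to expect. The first jump can place the intensity at distance $h$ below $A$. Later jumps of size about $\alpha$ offset the mean reversion, leaving a random walk that survives for about $h^2/\alpha^2$ attacks. These take time $h^2/(\alpha^2A)$, after which a reset costs a quiet period of mean $w$. The shortfall $A-m$ should therefore be of order $h+\alpha^2wA^2/h^2$, which is smallest when $h^3$ is of order $\alpha^2wA^2$.

For the exact statement, let $B$ be a standard Brownian motion. Call $(K,g)$ *admissible* if $K$ is a positive integer and $g:[0,K]\to\mathbb R$ is a deterministic Lipschitz function with $g(0)>0$. Put $\sigma=K\wedge\inf\{u:B_u\ge g(u)\}$ and
$$\gamma_*:=\inf_{(K,g)\text{ admissible}}\frac{1+\mathbb E\int_0^\sigma(g(u)-B_u)\,du}{\mathbb E\sigma}.\tag{4.1}$$

**Proposition 4.1.** *We have $0.79<\gamma_*<1.89$.*

*Proof.* Take $g(u)=x-u/x$ with $x>0$ and let $K\to\infty$. Then $\mathbb E\sigma\to x^2$ and the expected area in (4.1) tends to $x^3$. Choosing $x^3=2$ gives $\gamma_*\le3\cdot4^{-1/3}<1.89$.

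For any admissible pair, let $p(u)=\mathbb P(\sigma>u)$. Conditioning at time $3u/4$ shows that the law of $g(u)-B_u$, restricted to $\{\sigma>u\}$, has density at most $p(3u/4)(\pi u/2)^{-1/2}$. A measure on $(0,\infty)$ with mass $p$ and density at most $D$ has first moment at least $p^2/(2D)$. The expected area is thus at least
$$\sqrt{\frac\pi8}\int_0^K\frac{\sqrt u\,p(u)^2}{p(3u/4)}\,du\ge\sqrt{\frac\pi8}\Big(\frac34\Big)^{3/2}\int_0^K\sqrt u\,p(u)\,du\ge\frac{\sqrt{6\pi}}{16}(\mathbb E\sigma)^{3/2},$$
by the Cauchy–Schwarz and Jensen inequalities. Minimising over $\mathbb E\sigma$ gives $\gamma_*\ge3(\sqrt{6\pi}/32)^{2/3}>0.79$. ∎

**Theorem 4.1.** *As $A\to\infty$,*
$$M(A)=A-(\gamma_*+o(1))(\alpha^2w)^{1/3}A^{2/3}.$$
*The same holds if the supremum is restricted to deterministic sequences $(\xi_n)$.*

*Proof.* See Appendix A.3. ∎

**Remark 4.1.** When $\alpha=\beta$, the limiting value of $m/A$ is $1/4$ for the critical exponential model of [4] and $1/3$ for the worst Hawkes model with jumps $o(A)$. No sequence of Hawkes models exceeds $2/3$ in the limit. Count-dependent jumps achieve $1$.

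## 5. A robust control problem

As in [4, Section 5], let the threshold $A$ cost $c/A$ per unit time. A firm that plans for the worst contagion has the value
$$V(c)=\inf_{A>\beta}\Big(\frac cA+\mu_ZM(A)\Big).$$
Define $V_H$ in the same way from the function $M_H$ of Theorem 3.3. The asymptotically worst jumps are deterministic in both cases, so they are compatible with any damage distribution.

**Proposition 5.1.** *As $c\to\infty$,*
$$V_H(c)\sim2\sqrt{\kappa_*\mu_Zc},\qquad V(c)=2\sqrt{\mu_Zc}-(\gamma_*+o(1))(\alpha^2w\mu_Z^2c)^{1/3}.$$
*The thresholds $\sqrt{c/(\kappa_*\mu_Z)}$ and $\sqrt{c/\mu_Z}$, respectively, attain these asymptotics.*

*Proof.* Substituting the stated thresholds gives the upper bounds. A threshold that does at least as well satisfies $c/A=O(\sqrt c)$, so it tends to infinity. Since $M_H(A)\sim\kappa_*A$ and $M(A)\sim A$, it must be asymptotic to the stated one. The lower bounds now follow from Theorems 3.3 and 4.1 and the inequality $c/A+kA\ge2\sqrt{kc}$. ∎

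## Appendix A. Proofs

### A.1. Proof of Theorem 3.2

Let $Y$ decrease at speed $\alpha$ and jump upwards at rate one, by independent copies of $\xi$. Its mean exit time from a bounded interval is bounded in the starting point, since a long enough period without jumps forces an exit.

**Lemma A.1.** *If $Y_0$ has the law of $\xi$, the mean exit time of $Y$ from $(0,z)$ is at most $2z/\alpha$.*

*Proof.* Let $S_n$ be the position just before the $n$th jump, with $S_0=0$. This is a random walk with steps distributed as $\xi-\alpha e_1$. We use the duality lemma [6, Section XII.2]: the measure
$$\sum_{n\ge0}\mathbb P(S_1>0,\dots,S_n>0,\ S_n\in\cdot\,)$$
is the renewal measure of the strict ascending ladder heights. The same holds with $\le0$ in place of $>0$ and the weak descending ladder heights.

Let $H$ be the possibly defective law of the first strict ascending ladder height. The mean exit time equals the mean number of jumps up to and including the exit. The $n$th jump is counted only if $S_1,\dots,S_n\in(0,z)$. Hence the mean exit time is at most $\sum_{k\ge1}H^{*k}((0,z))$.

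Let $\mathcal E$ be the exponential law with mean $\alpha$. By lack of memory, the modulus of the weak descending ladder height has law $q\mathcal E$ for some $q\le1$. Duality therefore gives, on $(0,\infty)$,
$$\sum_{n\ge0}\mathbb P(S_1\le0,\dots,S_n\le0,\ \alpha e_{n+1}-S_n\in dx)\le\sum_{k\ge1}\mathcal E^{*k}(dx)=\frac{dx}\alpha.$$
Adding the independent jump that completes step $n+1$ shows that $H$ has density at most $1/\alpha$.

With its defect placed at infinity, $H$ is thus stochastically larger than the uniform law on $(0,\alpha)$. It remains to bound the mean number $U$ of uniform renewals in $(0,z)$. Their mean overshoot of $z$ is at most $\alpha/2$, so Wald's identity gives $(U+1)\alpha/2\le z+\alpha/2$. ∎

Let $v(\lambda)$ be the mean exit time of $Y$ from $(\beta,A)$ when $Y_0=\lambda$, so that $v=0$ outside this interval. Put $\Delta(\lambda)=\mathbb Ev(\lambda+\xi)-v(\lambda)$.

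For $\lambda<A$, start $Y$ at $\lambda+\xi$ and run it until it leaves $(\lambda,A)$. It is then either at $\lambda$ or in $[A,\infty)$. The strong Markov property and Lemma A.1 give
$$\Delta(\lambda)\le2(A-\lambda)/\alpha.\tag{A.1}$$

Conditioning on the first jump yields
$$v(\lambda)=\frac1\alpha\int_\beta^\lambda e^{-(\lambda-y)/\alpha}\big(1+\mathbb Ev(y+\xi)\big)\,dy,\qquad\beta\le\lambda<A.$$
So $v$ is Lipschitz on $[\lambda^o,A)$, and $\alpha v'=1+\Delta$ almost everywhere on $(\beta,A)$. There we obtain $Rv=\beta-\lambda+\beta\Delta$. For $\lambda\le\beta$ we have $\Delta\ge0$, and hence $Rv=\lambda\Delta\le\beta-\lambda+\beta\Delta$.

By (A.1), $Rv\le\beta-\lambda+\delta(A-\lambda)$ in both cases. Since $v(\Lambda_T)=v(\lambda^o)=0$, formula (2.3) gives $0\le\beta-m+\delta(A-m)$, which is the assertion. ∎

### A.2. Proof of Theorem 3.3

*Step 1: a concave test function.* Fix $b$ and define an entire function $f$ by $f(0)=0$ and
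$$f'(y)=\int_0^1(\kappa(b)-yz)z^{\delta-1}e^{by(1-z)}\,dz.$$
By (3.3), $f(1)=0$. For $y>0$ we have $y^\delta e^{-by}f'(y)=\int_0^y(\kappa(b)-x)x^{\delta-1}e^{-bx}dx$, whence
$$yf''+(\delta-by)f'=\kappa(b)-y.\tag{A.2}$$
Differentiating twice shows that $\phi=f''$ solves $y\phi''+(2+\delta-by)\phi'-2b\phi=0$. Its Taylor coefficients satisfy $(n+1)(n+2+\delta)\phi_{n+1}=b(n+2)\phi_n$. Therefore $\phi$ is a multiple of the positive function
$$\int_0^1z(1-z)^{\delta-1}e^{byz}\,dz.$$
As $f(0)=f(1)=0$ and $f'(0)>0$, the multiple is negative. Thus $f$ is concave on $\mathbb R$.

*Step 2: the asymptotic maximum.* Consider a sequence $A\to\infty$ and Hawkes models with $\xi\le\bar x(A)$. Write $\mu=\alpha-\alpha^2b_A/(2A)$. Then $A\le\Lambda_T\le A+o(A)$, and $d=\delta A/|b_A|$ in Proposition 2.1. If $|b_A|\to\infty$, (2.5) gives $m=o(A)$.

Suppose that $b_A\to b\in\mathbb R$. Put $F(\lambda)=f(\lambda/A)$ and $y=\lambda/A$. By Jensen's inequality, Taylor's formula and (A.2), uniformly in $y\in[0,1]$,
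$$\begin{aligned}RF(\lambda)&\le\alpha\Big(\frac\beta A-y\Big)f'(y)+Ay\Big(f\Big(y+\frac\mu A\Big)-f(y)\Big)\\&=\frac{\alpha^2}{2A}\big(\kappa(b)-y+o(1)\big).\end{aligned}$$
Equality holds for constant jumps. Moreover $\mathbb EF(\Lambda_T)-F(\lambda^o)\to f(1)-f(0)=0$, while (2.4) and $m<A$ show that $\mathbb ET/A$ is bounded away from zero. Hence (2.3) gives $m/A\le\kappa(b)+o(1)$, again with equality for constant jumps.

Passing to subsequences, we conclude that $M_H(A)/A\to\sup_b\kappa(b)$. Applying (2.5) to constant jumps also gives $\kappa(b)\le\delta/b$ for $b>0$ and $\kappa(b)\le1/\log(1+|b|/\delta)$ for $b<0$. So $\kappa$ vanishes at $\pm\infty$ and attains its supremum. This proves (2) for any maximiser.

*Step 3: the maximiser.* Fix $k\in(0,1)$. After the substitution $s=y(1-z)$, the numerator of (3.3) minus $k$ times its denominator becomes $\int_0^1e^{bs}\chi(s)\,ds$, where
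$$\chi(s)=\int_0^{1-s}\Big(\frac{sz}{1-z}-k\Big)\frac{z^{\delta-1}}{1-z}\,dz.$$
Differentiation gives
$$s^2(1-s)^{2-\delta}\chi''(s)=\delta s(1-s)-k(\delta-1)s-k(1-s)=:P(s).$$

Suppose $\chi$ had three zeros in $(0,1)$. Since $\chi(1-)=0$, Rolle's theorem would give three zeros of $\chi'$ there. If $\delta>1$, then also $\chi'(1-)=0$, so the quadratic $P$ would have three zeros, which is impossible. If $\delta\le1$, the concave quadratic $P$ would have two zeros in $(0,1)$, contradicting $P(1)=k(1-\delta)\ge0$. Thus $\chi$ changes sign at most twice.

The Laplace transform of a nonzero integrable function on $(0,1)$ has no more real zeros, counted with multiplicity, than the function has sign changes [9, Chapter 5]. Hence $\kappa$ takes each value at most twice, counted with multiplicity. Its value at a critical point is therefore taken nowhere else. Since $\kappa$ is positive and vanishes at $\pm\infty$, every critical point is a strict global maximum.

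There is consequently exactly one critical point $b_*$, and it has the sign of $\kappa'(0)$. From (3.3),
$$\kappa(0)=\frac\delta{2(1+\delta)},\qquad\frac{\kappa'(0)}{\kappa(0)}=\frac2{3(\delta+2)}-\frac1{2(\delta+1)}=\frac{\delta-2}{6(\delta+1)(\delta+2)}.$$
This proves (1). ∎

### A.3. Proof of Theorem 4.1

Set
$$L=\big\lceil(wA^2/\alpha)^{2/3}\big\rceil,\qquad h=\alpha\sqrt L.$$
Then $h\sim(\alpha^2w)^{1/3}A^{2/3}$, $Lh\sim wA^2$ and $L/A=o(h)$. We must show that $(A-M(A))/h\to\gamma_*$.

*Step 1: blocks of attacks.* Fix a positive integer $K$. A *block* is the process (2.1)–(2.2) started from some $\lambda\in[\lambda^o,A)$, with deterministic jumps $x_1,\dots,x_{KL}>0$. Write $D_k=A-\Lambda_{t_k}$, and stop the block at attack number
$$\nu=KL\wedge\min\{k:D_k\le0\}.$$
Let $q$ be the probability that the block contains no reset.

Define functions on $[0,K]$ by linear interpolation of
$$\begin{aligned}g_A(k/L)&=\frac1h\Big(A-\lambda-\sum_{i\le k}(x_i-\alpha)\Big),\\ W_A(k/L)&=\frac1{\sqrt L}\sum_{i\le k}(1-e_i),\\ X_A(k/L)&=W_A(k/L)+\frac{\alpha\beta}h\,t_{k\wedge\nu}.\end{aligned}$$
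The function $g_A$ is deterministic. Integrating (2.1) and using (2.2) gives
$$D_k=h\,(g_A-X_A)(k/L),\qquad k\le\nu.$$
Put $\sigma_A=K\wedge\inf\{u:X_A(u)\ge g_A(u)\}$ and
$$s_A=\mathbb E\sigma_A,\qquad a_A=\mathbb E\int_0^{\sigma_A}(g_A-X_A)\,du\ge0.$$
We have $\nu-1<L\sigma_A\le\nu$ and $D_k<A$. These facts and the trapezoidal rule give, uniformly over blocks,
$$\mathbb E\nu=Ls_A+O(1),\qquad\mathbb E\sum_{0\le k<\nu}D_k=Lh\,a_A+O(A),\qquad q\le s_A/K.\tag{A.3}$$

If $t_\nu/h\to0$ in probability, Donsker's theorem shows that $X_A$ converges in law to $B$ in $C[0,K]$. The boundaries $g_A$ need not converge, so we need an estimate that asks no regularity of them.

**Lemma A.2.** *For any sequence of blocks with $A\to\infty$ and $t_\nu/h\to0$ in probability,*
$$\liminf\,(1+a_A-\gamma_*s_A)\ge0.$$

*Proof.* Pass to a subsequence that realises the lower limit and along which $\sigma_A$ converges in law. Let $p$ be the mass that the limit law gives to $(0,K]$. If $p=0$, then $s_A\to0$ and the claim is clear.

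Otherwise, a diagonal argument gives grid points $\eta_A\to0$ such that $p_A:=\mathbb P(\sigma_A>\eta_A)\to p$. Let $\mathbb P'$ be the law conditioned on $\{\sigma_A>\eta_A\}$. Under $\mathbb P'$ the limit law of $\sigma_A$ has no atom at zero, so
$$\lim_{\eta\downarrow0}\limsup_A\mathbb P'(\sigma_A\le\eta)=0.\tag{A.4}$$

The conditioning event depends only on the $e_i$ with $i\le L\eta_A$, and its probability is bounded below. Hence $X_A$ still converges in law to $B$ under $\mathbb P'$. By Skorokhod's representation, we may suppose that the events
$$\Omega_A=\{\|X_A-B\|_\infty\le\zeta_A\}$$
have $\mathbb P'$-probability tending to one, for some positive deterministic $\zeta_A\to0$.

Fix $\rho>0$. The boundary $\tilde g=\min(g_A+\zeta_A,\rho)$ is admissible. Let $\tilde\sigma$ be the corresponding stopping time of $B$. On $\Omega_A\cap\{\max B<\rho\}$ we have $\tilde\sigma\ge\sigma_A$, so
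$$\mathbb E'\tilde\sigma\ge\mathbb E'\sigma_A-K\,\mathbb P'(\max B\ge\rho)-o(1).\tag{A.5}$$

In the other direction, let $0<\eta<u<K$. On $\Omega_A\cap\{\eta\le\sigma_A\le u<\tilde\sigma\}$,
$$\max_{[\eta,u]}(B-g_A)\in[-\zeta_A,\zeta_A].$$
This maximum is $B_\eta$ plus an independent variable. Its density is therefore at most $(2\pi\eta)^{-1/2}$, whatever $g_A$ may be. Together with (A.4), this gives $\mathbb P'(\sigma_A\le u<\tilde\sigma)\to0$ for each $u\in(0,K)$.

Before $\tilde\sigma$ we have $0\le\tilde g-B\le\rho+\|B\|_\infty$. On $\Omega_A$ we also have $\tilde g-B\le g_A-X_A+2\zeta_A$. Dominated convergence now yields
$$\mathbb E'\int_0^{\tilde\sigma}(\tilde g-B)\,du\le\mathbb E'\int_0^{\sigma_A}(g_A-X_A)\,du+o(1).$$
Apply (4.1) to $\tilde g$, use (A.5), and let $\rho\to\infty$ after $A\to\infty$. We obtain
$$1+\mathbb E'\int_0^{\sigma_A}(g_A-X_A)\,du\ge\gamma_*\mathbb E'\sigma_A-o(1).$$
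After multiplication by $p_A$, the left side is at most $1+a_A$, while $p_A\mathbb E'\sigma_A\ge s_A-\eta_A$. ∎

*Step 2: the upper bound on $M(A)$.* Fix $\gamma\in(0,\gamma_*)$ and put $r=A-\gamma h$. Choose $0<\theta<\theta'<1$ and $K$ such that $\gamma+1/K\le\theta\gamma_*$. We claim that, for all large $A$, every block satisfies
$$\Gamma:=\mathbb E\int_0^{t_\nu}(\Lambda_t-r)\,dt\le\theta'wA(1-q).\tag{A.6}$$

Suppose this fails along a sequence of blocks with $A\to\infty$. Then $\Gamma=\mathbb E\nu-r\,\mathbb Et_\nu$ is positive. Hence $\mathbb Et_\nu\le KL/r=o(h)$, and Lemma A.2 applies.

On $[t_k,t_{k+1})$ we have $\Lambda_t\le\Lambda_{t_k}+\beta$, and so
$$\Lambda_t-r\le\frac{\Lambda_t}r(\Lambda_t-r)\le\frac{\Lambda_t}r(\gamma h+\beta-D_k).$$
The integral of $\Lambda$ over this interval is $e_{k+1}$, which has mean one and is independent of the history up to $t_k$. By (A.3),
$$\Gamma\le\frac1r\,\mathbb E\sum_{0\le k<\nu}(\gamma h+\beta-D_k)=\frac{Lh}r\big(\gamma s_A-a_A+o(1)\big).$$
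Lemma A.2 gives $a_A\ge\theta a_A\ge\theta(\gamma_*s_A-1)-o(1)$. Consequently
$$\gamma s_A-a_A\le\theta-s_A/K+o(1)\le\theta-q+o(1).$$
Since $Lh/r\sim wA$, we get $\Gamma\le wA(\theta-q+o(1))$. This contradicts the failure of (A.6) and proves the claim.

Now take any model with $\mathbb ET<\infty$ and condition on its jumps. After the first attack, divide the cycle into consecutive blocks. Let $Q_j$ be the conditional probability that block $j$ is started. By the strong Markov property and (A.6), this block contributes at most $\theta'wA(Q_j-Q_{j+1})$ to the conditional mean of $\int_0^T(\Lambda_t-r)\,dt$. These bounds sum to at most $\theta'wA$.

The period before the first attack contributes at most $(\beta-r)w$. Removing the conditioning gives
$$(m-r)\,\mathbb ET\le w(\theta'A+\beta-r)<0$$
for all large $A$, uniformly over models. Hence $M(A)\le A-\gamma h$ for all large $A$.

*Step 3: the lower bound on $M(A)$.* Fix an admissible pair $(K,g)$, and write $s=\mathbb E\sigma$ and $a=\mathbb E\int_0^\sigma(g-B)\,du$. Take $\xi_1=A-\beta-hg(0)$, followed by a block with jumps
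$$x_k=\alpha-h\big(g(k/L)-g((k-1)/L)\big).$$
All these jumps are positive for large $A$, because $h/L\to0$. The block starts from some $\lambda\in[A-hg(0)-\beta,\,A-hg(0)]$, so $g_A\to g$ uniformly. The estimates below hold for every sequence of such starting points, and hence uniformly in them.

In the model itself, replace the last jump of the block, and all later jumps, by $A$. This changes neither $\nu$ nor the path before $t_\nu$, and it makes the cycle end when the block does. In particular, $\mathbb ET<\infty$.

For $k<\nu$ and $t\in[t_k,t_{k+1})$, (2.1) gives
$$0<A-\Lambda_t\le D_k+\alpha e_{k+1}.\tag{A.7}$$
Let $G_A$ be the event that $|\sum_{i\le k}(1-e_i)|\le A^{5/6}$ for all $k\le KL$. Since $\sqrt L=O(A^{2/3})$, Doob's inequality with high moments shows that $\mathbb P(G_A^c)$ decays faster than any power of $A$.

On $G_A$, the right side of (A.7) is $O(A^{5/6})$, so $\Lambda_t=(1+o(1))A$ before $t_\nu$. Thus $t_\nu=O(L/A)=o(h)$ on $G_A$, and $X_A$ converges in law to $B$.

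Brownian motion crosses a Lipschitz boundary immediately after meeting it. The continuous mapping theorem therefore applies to the passage time and to the area. The area is at most $K(\|g_A\|_\infty+\|W_A\|_\infty)$, which is bounded in $L^2$. Hence $s_A\to s$ and $a_A\to a$.

We always have $t_\nu\le\sum_{k\le KL}e_k/\lambda^o$, so $G_A^c$ contributes $o(1)$ to the next expectation. On $G_A$ we use (A.7) and $dt=(1+o(1))\Lambda_t\,dt/A$. Since $\mathbb Ee_1^2=2$, (A.3) gives
$$\mathbb E\int_0^{t_\nu}(A-\Lambda_t)\,dt\le\frac{1+o(1)}A\,\mathbb E\sum_{0\le k<\nu}(D_k+2\alpha)+o(1)=wA\,(a+o(1)).$$

The period before the first attack adds at most $wA$ to the corresponding integral over the whole cycle. Also $\mathbb ET\ge\mathbb EN_T/A\ge L(s+o(1))/A$. Therefore
$$A-m=\frac{\mathbb E\int_0^T(A-\Lambda_t)\,dt}{\mathbb ET}\le\frac{wA^2}L\Big(\frac{1+a}s+o(1)\Big)=h\Big(\frac{1+a}s+o(1)\Big).$$
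Taking the infimum over $(K,g)$ gives $\limsup(A-M(A))/h\le\gamma_*$, using deterministic jumps only. Together with Step 2, this proves the theorem. ∎
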